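# HOW MUCH CAN INDEPENDENT IDLING SAVE? DISTRIBUTED METHODS WITH INCREASING AND OSCILLATING NUMBER OF WORKING NODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the minimization of a sum of smooth, strongly convex costs over a network whose nodes work at iteration $k$ independently, with a common prescribed probability $p_k$. We ask how many activations per node are needed to reach relative accuracy $\epsilon$ with probability $1/2$. Let $\Delta$ be the maximal degree, $\lambda$ the algebraic connectivity, $\kappa$ the condition number, and $\nu=\sqrt\kappa\ln(1/\epsilon)$. On every connected network with known topology, a first order method that sends at most one vector per activation needs $\tilde O(\nu(1+\lambda^{-1/2}))$ activations per node if $p_k$ oscillates. The bound grows by a factor $\Delta^{1/4}$ if $p_k$ must increase, and by a factor $\Delta^{1/2}$ without idling. We construct networks on which all three bounds are tight up to polylogarithmic factors in the network size. The lower bounds hold in high dimension, for $\nu\ge32$, and for all methods built from local gradients, local Hessians and at most two exchanges of vectors per iteration. On these networks, an increasing number of working nodes saves a polynomial factor, but only the square root of what independent idling can save.

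*Index Terms*— Distributed optimization, idling mechanism, lower bounds, second order methods, algebraic connectivity.

## 1. INTRODUCTION

We consider $N$ networked nodes that minimize the sum of their private convex costs by exchanging vectors with their neighbors. Jakovetić, Krklec Jerinkić, Krejić and Bajović [1], continuing [2], lower the cost of a first order method [3] and a second order method [4] by letting nodes idle. Each node works at iteration $k$ with probability $p_k$, independently of everything else, and $p_k$ increases to one. They show that linear convergence is preserved, and they observe savings of about 20% in simulations. The extended version [5] singles out an explicit quantification of the savings as a difficult problem.

In this paper, we bound the savings that this mechanism can deliver when both the update rule and the sequence $p_k$ are optimized. With the notation of the abstract, and for $\lambda\le1$, the results are as follows.

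| Schedule | Activations per node |
|---|---|
| no idling | $\nu\,\Delta^{1/2}\lambda^{-1/2}$ |
| best nondecreasing $p_k$ | $\nu\,\Delta^{1/4}\lambda^{-1/2}$ |
| best unrestricted $p_k$ | $\nu\,\lambda^{-1/2}$ |

Each entry, multiplied by $O(\ln^6N)$, is attained on every such network with known topology (Theorem 1). The middle entry is attained by the schedule $p_k=1-\delta^{k+1}$ of [1], with a different update rule and with $\delta$ tuned to the target accuracy. On an explicit family of networks, each entry is also a lower bound, up to a constant, for the first and second order methods defined in Section 2, when $\nu\ge32$ and the dimension is large (Theorem 3). We also give a lower bound for arbitrary networks (Theorem 2). On a square grid, it limits the savings to a constant factor.

The exponents come from two competing effects. A link is usable with probability $p^2$ in an iteration that costs $p$, so a thin path is crossed most cheaply with $p=1$. Where nodes have $m$ neighbors, $p=m^{-1/2}$ already makes it likely that some neighbor works twice in a row and relays fresh information. Optimization can force information through both kinds of region about $\nu$ times, and a monotone schedule cannot suit both.

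The first row of the table is essentially known. Optimal synchronous methods [6, 7], run with the graph Laplacian, use $\nu\sqrt{\Delta/\lambda}$ rounds up to logarithms, with all nodes active. The lower bounds of [6, 8] count rounds, so they do not price rounds in which few nodes work. Accelerated asynchronous methods [9, 10] activate links rather than nodes. On regular graphs with uniform rates, their guarantees are still of order at least $\nu\sqrt{\Delta/\lambda}$ activations per node. To our knowledge, both the upper and the lower bounds in the other two rows are new. Our subject is *independent* idling. Nodes that coordinate their waking times, as in the energy model of [11], can sum gradients along a spanning tree and need only $O(\nu)$ activations each.

Several tools are borrowed. The hard costs are Nesterov's chain quadratic, split between two groups of nodes as in [6, 8], and our class of methods follows [8]. Running Nesterov's method [12] at a root is as in [6]. Cycling through geometrically spaced probabilities recalls the Decay protocol [13], where the purpose is to avoid collisions. Our arrival times are a variant of fast marching for the graph eikonal equation [14]. We bound them by the concentration argument of [15], and Lemma 2 uses record counting of the kind found in [16].

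Section 2 gives the model, and Section 3 presents the method. Section 4 states the general lower bound, and Section 5 gives the example. Section 6 contains the proofs, and Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $H_m=\sum_{i=1}^m1/i$, with $H_0=0$ and $H=H_N$. The symbols $O$, $\Omega$, $\Theta$ hide absolute constants, and a tilde also hides powers of $\ln N$.

## 2. MODEL AND IDLING MECHANISM

**Optimization model.** The goal is to find the minimizer $x^\star$ of
$$f(x)=\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d. \tag{1}$$
Node $i$ holds $f_i$, which is twice continuously differentiable with $\mu I\preceq\nabla^2f_i\preceq LI$, where $\mu>0$. We always assume $\kappa=L/\mu\ge2$ and $0<\epsilon\le1/4$, and we put $\nu=\sqrt\kappa\ln(1/\epsilon)$. A vector $x$ is *accurate* if $\|x-x^\star\|\le\epsilon\|x^\star\|$.

**Network model.** The graph $\mathcal G=(\mathcal V,E)$ is simple, undirected and connected. It has $N\ge2$ nodes, neighborhoods $\Omega_i$, and maximal degree $\Delta$. Its algebraic connectivity $\lambda$ is the second smallest eigenvalue of the unweighted Laplacian. Equivalently, it is the largest constant such that
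$$\mathcal E(\phi):=\sum_{\{u,v\}\in E}(\phi_u-\phi_v)^2\ \ge\ \lambda\min_{c\in\mathbb R}\sum_v(\phi_v-c)^2\quad\text{for all }\phi\in\mathbb R^{\mathcal V}. \tag{2}$$

**Time model and idling mechanism.** A *schedule* is a finite deterministic sequence $p_0,p_1,\ldots$ in $(0,1]$. It may depend on $\mathcal G,\mu,L,\epsilon$. As in [1], the nodes share a clock, and all activations are independent, with probability $p_k$ at iteration $k$. An idle node cannot compute, send or receive. The *cost* is the expected number of activations per node,
$$P=\sum_kp_k .$$

**Class of methods.** Each node stores a set of vectors, initially $\{0\}$. An iteration contains $h\in\{1,2\}$ exchanges. In each exchange, an active node may send any of its stored vectors to its active neighbors. Before and after each exchange, an active node $i$ may add to its store any number of vectors of the form
$$\Lambda y+\Lambda'y',\qquad\nabla f_i(y),\qquad(\nabla^2f_i(y)+\Lambda)^{\pm1}y' .$$
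Here $y,y'$ are stored vectors, $\Lambda,\Lambda'$ are diagonal matrices, and the inverse is allowed when it exists. At the end, each node outputs a stored vector. The two methods of [1], started at zero, belong to this class with $h=1$ and $h=2$, respectively.

In the lower bounds, a method may make all these choices with knowledge of the costs and of all future activations.

## 3. DISTRIBUTED FIRST ORDER METHOD

We now describe a method that repeatedly computes $\nabla f$ exactly at a root node. It relies on tables that are computed once from $\mathcal G$. Its parameters are
$$Q=\lceil2H\rceil,\quad J=\lfloor\log_4\Delta\rfloor,\quad R=\lceil4Q\ln(20N^4)\rceil,\quad T=1+\left\lceil9\left(1+4\sqrt{H/\lambda}\right)\log_2N\right\rceil .$$

**Lists.** For each node $a$, we arrange all nodes in a list and give them arrival times $\tau$. The list starts with $a$, and $\tau(a)=0$. Suppose that an unlisted node $v$ has listed neighbors $u_1,\ldots,u_r$, in list order. Its *offer* is
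$$\min_{1\le m\le r}\left\{\tau(u_m)+m^{-1/2}\right\}, \tag{3}$$
or $+\infty$ if $r=0$. We append a node $v$ with the smallest offer, let $\tau(v)$ be that offer, and repeat.

**Transfers.** In a *transfer*, each node $a$ in a set of *sources* sends a vector through an initial segment $I_a$ of its list. Every node must lie in at most $Q$ of these segments. Node $v$ has $Q$ slots and assigns a separate slot to each source $a$ with $v\in I_a$. When active, it listens and picks one of its $Q$ slots uniformly at random. If the slot belongs to a source whose current vector $v$ holds, then $v$ broadcasts that vector with the index of the source.

A *$j$-block* is a run of consecutive iterations such that
$$\sum_k\min\{1,2^jp_k\}^2\ge R. \tag{4}$$
A transfer contains one $j$-block with label $t$ for every $j\in\{0,\ldots,J\}$ and every multiple $t$ of $2^{-j}$ in $(0,T]$. The blocks are executed in the order of their labels, with ties broken by $j$.

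**Destinations.** Let $S$ be a set of at least $Q$ sources. Lemma 2 provides destinations $\pi(a)$, $a\in S$, with $|\pi(S)|\le|S|/2$. It also ensures that the segments strictly preceding the destinations can be used together in one transfer.

**Algorithm 1**

Fix a root $o$, and let $n_0=\lceil4\sqrt\kappa\rceil\lceil\log_2(1/\epsilon)\rceil$. The root runs Nesterov's method for convex functions on $f$, starting from zero. It restarts every $\lceil4\sqrt\kappa\rceil$ steps and stops updating after $n_0$ steps. The following *round* is executed $2n_0$ times.

1. The root transfers its query point $y$, with $I_o=\mathcal V$. Node $i$ evaluates $\nabla f_i(y)$ when it first sends or receives $y$. Set $S=\mathcal V$, with these gradients as the sources' vectors.
2. While $|S|\ge Q$, do the following. Each $a\in S$ transfers its vector, with $I_a$ the segment strictly before $\pi(a)$. Each destination takes as its new vector the sum of the vectors addressed to it. Then $S$ is replaced by $\pi(S)$.
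3. The remaining sources transfer their vectors, with $I_a=\mathcal V$. If the root obtains all of them, it uses their sum as $\nabla f(y)$ and makes one step.

A source that has missed $y$ or one of its summands sends nothing of its own. Any pending arithmetic is done at the node's next activation. After the last round, the root transfers its result to all nodes.

**Theorem 1** *Let $\mathcal G$ be any connected network, and let $U=\nu(1+\lambda^{-1/2})\ln^6N$. With each of the following schedules, Algorithm 1 takes $O(\Delta^{1/2}U)$ iterations, and all outputs are accurate with probability at least $1/2$:*

*(a) a periodic schedule, with $P=O(U)$;*

*(b) a constant schedule, or $p_k=1-\delta^{k+1}$ with a suitable $\delta=\delta(\mathcal G,\kappa,\epsilon)$, with $P=O(\Delta^{1/4}U)$;*

*(c) $p_k\equiv1$, with $P=O(\Delta^{1/2}U)$.*

Algorithm 1 has $h=1$ and needs no knowledge of future activations. Per activation, a node evaluates at most one gradient and broadcasts at most one vector. Thus $P$ bounds both gradient evaluations and transmissions, as it does in [1].

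## 4. LOWER BOUND FOR FIRST AND SECOND ORDER METHODS

For disjoint sets $A,B\subset\mathcal V$ with $|A|=|B|=\theta N>0$, put
$$n=\left\lfloor\sqrt{\theta(\kappa-1)/2}\ \ln\frac1{2\epsilon}\right\rfloor . \tag{5}$$
If $\theta=1/4$, then $n\ge\lfloor\nu/8\rfloor$. If also $\nu\ge32$, then $n\ge\max\{4,\nu/16\}$.

**Theorem 2** *In any connected network, let such sets $A$ and $B$ be at distance $D$. For all large enough $d$, there are quadratic costs with the following property. If a method of Section 2 gives some node an accurate output with probability at least $1/2$, then*
$$P\ge\frac{nD-\ln(2N)}{5\,\Delta^{h/(h+1)}} .$$

We give two consequences, for $\nu$ above an absolute constant.

First, consider a square grid whose side is divisible by four. Taking its left and right quarters gives $P=\Omega(\nu\sqrt N)$. Nesterov's method over a breadth-first tree attains this order with $p_k\equiv1$. Independent idling therefore saves at most a constant factor on the grid.

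Second, arrange $m$ layers of $w$ nodes in a cycle and join consecutive layers completely, where $m\ge\sqrt w$ and $m$ is divisible by four. This graph is regular, with $\Delta=2w$ and $\lambda=4w\sin^2(\pi/m)$. Let $A$ and $B$ be opposite quarters. Theorems 1 and 2 show that the optimal cost for $h=1$ is $\tilde\Theta(\nu m/\sqrt w)$. Without idling, Lemma 4 below gives $P=\Omega(\nu m)$, which the tree method attains. The best saving is thus $\tilde\Theta(\sqrt\Delta)$.

## 5. EXAMPLE

We now construct networks that separate the three kinds of schedule. Let $b\ge2$ and $\ell\ge12\ln b$ be integers. The network $\mathcal G_{b,\ell}$ has $2\ell b$ layers in a row, each with $b^2$ nodes. Consecutive layers are joined completely, and there are no edges within a layer. To each node of the last layer we attach $b$ pendant paths, called *threads*, each with $2\ell$ new nodes. Thus $N=4\ell b^3$ and $\Delta=2b^2$.

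**Theorem 3** *The network $\mathcal G_{b,\ell}$ satisfies $\ell\le\lambda^{-1/2}\le4\ell$. Let $\nu\ge32$. For all large enough $d$, there are quadratic costs with the following property. If a method of Section 2 gives some node an accurate output with probability at least $1/2$, then:*

*(a) $P=\Omega(\nu\lambda^{-1/2})$;*

*(b) $P=\Omega(\nu\Delta^{1/4}\lambda^{-1/2})$ if the schedule is nondecreasing;*

*(c) the number of iterations is $\Omega(\nu\Delta^{1/2}\lambda^{-1/2})$, and so is $P$ if $p_k\equiv1$.*

Theorem 3 matches every bound in Theorem 1 within a factor $O(\ln^6N)$, although it allows Hessians, long messages and knowledge of future activations. For $\ell=\lceil12\ln b\rceil$, the best increasing schedule saves a factor $\tilde\Theta(N^{1/6})$ over the best method without idling. The best unrestricted schedule saves a factor $\tilde\Theta(N^{1/3})$.

Part (c) also explains why $\delta$ must depend on $\epsilon$ in Theorem 1(b). On these networks, any fixed sequence $p_k\to1$ has cost $\Omega(\nu\Delta^{1/2}\lambda^{-1/2})$ once $\epsilon$ is small enough.

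## 6. INTERMEDIATE RESULTS AND PROOFS

### 6.1. Arrival times and destinations

Fix the list of a source $a$. Appending a node $v$ adds to the offers only terms larger than $\tau(v)$. Hence $\tau$ is nondecreasing along the list, and $\tau(v)\ge1$ for $v\ne a$.

By (3), each $v\ne a$ has, for some $m\ge1$, a set of $m$ earlier neighbors $u$ with
$$\tau(u)\le\tau(v)-m^{-1/2}. \tag{6}$$
We call them the *parents* of $v$. Also by (3), the $i$-th earlier neighbor $u_i$ of $v$ satisfies $\tau(v)-\tau(u_i)\le i^{-1/2}$ for every $i$. Consequently, for every $v$,
$$\sum_{u\in\Omega_v}(\tau(v)-\tau(u))_+^2\le H,\qquad|\tau(u)-\tau(v)|\le1\ \text{ for }u\in\Omega_v. \tag{7}$$

**Lemma 1** *All arrival times are at most $(1+4\sqrt{H/\lambda})\log_2N$.*

*Proof.* If $\phi$ vanishes on at least half of the nodes, then (2) and the Cauchy–Schwarz inequality give $\mathcal E(\phi)\ge\frac\lambda2\|\phi\|^2$. Let $t_0$ be a median of $\tau$, and let $\rho=2\sqrt{H/\lambda}$, so that $\lambda\rho^2/2=2H$.

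For $t\ge t_0$, take $\phi=(\tau-t)_+$, and charge each edge to its later endpoint. Only nodes with $\tau>t$ receive a nonzero charge, and by (7) each receives at most $H$. Hence
$$2\,|\{\tau>t+\rho\}|\le|\{\tau>t\}| .$$
For $t\le t_0$, take $\phi=(t-1-\tau)_+$. By the second part of (7), only nodes with $\tau<t$ receive a nonzero charge. Hence
$$2\,|\{\tau<t-1-\rho\}|\le|\{\tau<t\}| .$$
Both tails at $t_0$ have at most $N/2$ nodes, so they are empty after $\lfloor\log_2N\rfloor$ halvings. The range of $\tau$ therefore has length at most $(1+2\rho)\log_2N$, and its minimum is zero. ∎

**Lemma 2** *Let $S\subset\mathcal V$ with $|S|\ge Q$. There is a map $\pi:S\to\mathcal V$ with $|\pi(S)|\le|S|/2$ such that each node strictly precedes $\pi(a)$ in the list of $a$ for fewer than $Q$ sources $a\in S$.*

*Proof.* We maintain initial segments $I_a$, starting with $I_a=\mathcal V$. Let $Z$ be the set of nodes that lie in at least $Q$ segments. Put $m_a=|I_a\cap Z|$ and $\Phi=\sum_aH_{m_a}$. Initially $Z=\mathcal V$ and $\Phi=|S|H$.

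While $Z\ne\emptyset$, we *cut* at some $v\in Z$. This means that, for each $a$ with $v\in I_a$, we set $\pi(a)=v$ and shorten $I_a$ to the nodes strictly before $v$. The first cut defines $\pi$ on all of $S$.

Suppose that $v$ is uniform on $Z$, and keep $Z$ fixed for the moment. Segment $I_a$ is cut with probability $m_a/|Z|$. Given that it is cut, the new value of $m_a$ is uniform on $\{0,\ldots,m_a-1\}$. Since $\frac1m\sum_{i=0}^{m-1}H_i=H_m-1$, the expected decrease of $\Phi$ is $\sum_am_a/|Z|\ge Q$. Updating $Z$ can only decrease $\Phi$ further.

We can thus always choose a cut that lowers $\Phi$ by at least $Q$. The process ends with $Z=\emptyset$ after at most $|S|H/Q\le|S|/2$ cuts, and every destination is a node at which a cut was made. ∎

### 6.2. Reliability of a transfer

**Lemma 3** *Condition on the history before a transfer. With probability at least $1-1/(20N)$, every source $a$ that has its vector delivers it to all nodes of $I_a$ and to the next node in its list, if there is one.*

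*Proof.* Fix such a source $a$. If $I_a=\emptyset$, the next node is $a$ itself, so assume $a\in I_a$. Call a node *informed* if it holds the vector of $a$. Call it *$j$-ready* if it is informed or has at least $2^j$ informed neighbors in $I_a$. Readiness persists over time and implies readiness at all lower levels. "At time $t$" will mean after all blocks with label at most $t$.

*Step 1: one block.* Fix a $j$-block and a set $X$ of $2^j$ nodes. A *miss* is the event that all nodes of $X$ are $j$-ready when the block starts and none is informed when it ends.

Consider an iteration $k$ at whose start all nodes of $X$ are $j$-ready and uninformed. We use the inequality $1-(1-q)^m\ge\frac12\min\{1,mq\}$. Some node of $X$ is active with probability at least $\frac12\min\{1,2^jp_k\}$. Condition on the activations in $X$, and pick an active node $u\in X$. It has $2^j$ informed neighbors in $I_a$, and they lie outside $X$. Each of them broadcasts the vector independently with probability $p_k/Q$.

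Hence some node of $X$ becomes informed with conditional probability at least $\min\{1,2^jp_k\}^2/(4Q)$. By (4), a miss has probability at most
$$e^{-R/(4Q)}\le\frac1{20N^4}.$$

Every interval $(t,t+2^{-j}]\subset(0,T]$ contains the label of a $j$-block. Splitting neighbors into groups of size $2^j$ therefore gives the following rule, which holds unless one of $2^i$ specified misses occurs.

> (R) If $2^{i+j}$ specified neighbors of $v$ in $I_a$ are $j$-ready at time $t$, then $v$ is $i$-ready at time $t+2^{-j}$.

*Step 2: induction along the list.* We assign a deterministic level $j(v)$ to each node of $I_a$ and to the next node. We show that, in the absence of the specified misses,
$$v\text{ is }j(v)\text{-ready at time }9\tau(v)-2^{1-j(v)}. \tag{8}$$
Put $j(a)=\infty$, where $\infty$-ready means informed. Then (8) holds for $a$.

Let $v\ne a$ have $m$ parents. They all lie in $I_a$. Put $t=9(\tau(v)-m^{-1/2})\ge0$. By (6) and (8), a parent of level $j$ is $j$-ready at time $t-2^{1-j}$. This time is nonnegative, because every parent other than $a$ has $\tau\ge1$.

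Let $g$ be the largest nonnegative integer with $2\cdot4^g\le m$, or $g=0$ if $m=1$. Then $g\le J$ and $m<8\cdot4^g$. There are two cases.

- *For some $j<g$, at least $2\cdot4^j$ parents have level $j$.* By (R), $v$ is $(j+1)$-ready at time $t-2^{1-j}+2^{-j}=t-2^{-j}$. So (8) holds with $j(v)=j+1$.

- *There is no such $j$.* Then at most $\sum_{j<g}2\cdot4^j=\frac23(4^g-1)$ parents have level below $g$. Hence at least $4^g$ parents have level at least $g$, and they are $g$-ready at time $t$. By (R), $v$ is $g$-ready at time $t+2^{-g}$. Since $9m^{-1/2}>3\cdot2^{-g}$, (8) holds with $j(v)=g$.

*Step 3: delivery.* By (8), $v$ is $0$-ready at time $9\tau(v)$. Unless one further miss occurs, with $X=\{v\}$, it is informed at time $9\tau(v)+1$. By Lemma 1, this time is at most $T$, as are all times used above.

The sets and blocks used in the argument are deterministic. They involve at most $2^g+1\le N$ misses for each pair $(a,v)$. A union bound over at most $N^3$ misses completes the proof. ∎

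### 6.3. Proof of Theorem 1

*Accuracy.* For a convex function with $L'$-Lipschitz gradient, $s$ steps of Nesterov's method, with one gradient each, give
$$f(x^{(s)})-f(x^\star)\le2L'\|x^{(0)}-x^\star\|^2/s^2;$$
see [12] or [9, Theorem 1]. Here $L'=NL$, and $f$ is $N\mu$-strongly convex. Therefore $\lceil4\sqrt\kappa\rceil$ steps halve the distance to $x^\star$, and $n_0=O(\nu)$ steps give an accurate vector.

A source sends only complete sums, so every gradient that the root uses is exact. A round has at most $2+\log_2N\le2N$ transfers. By Lemma 3, it fails with probability at most $1/10$. By Markov's inequality, more than $n_0$ of the $2n_0$ rounds fail with probability at most $1/5$. The final transfer fails with probability less than $1/10$. All outputs are thus accurate with probability at least $7/10$.

*Cost.* There are $O(\nu\ln N)$ transfers, and each has $2^jT$ blocks of level $j$. Also,
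$$(J+1)TR=O\left((1+\lambda^{-1/2})\ln^5N\right).$$

For (a), let each $j$-block consist of $R$ iterations with $p_k=2^{-j}$. The resulting schedule is periodic. A transfer costs $(J+1)TR$ and lasts at most $2\sqrt\Delta\,TR$ iterations.

For a constant probability $p$, let each $j$-block consist of $R\lceil(2^jp)^{-2}\rceil$ iterations. Then (4) holds, and the block costs at most
$$R\,2^{-j}\left(2^jp+\frac1{2^jp}\right)\le R\,2^{-j}\left(p\sqrt\Delta+\frac1p\right).$$
So the cost is at most $p\sqrt\Delta+1/p$ times that in (a). A transfer lasts at most $2TR(\sqrt\Delta+p^{-2})$ iterations. Taking $p=1$ gives (c), and taking $p=\frac12\Delta^{-1/4}$ gives the constant schedule in (b).

Finally, suppose that the latter schedule has $M$ iterations. Choose $\delta$ with $\delta^M=1-p$, and use $p_k=1-\delta^{k+1}$ for $k<2M$. Then $p_k\le2p$ throughout, and $p_k\ge p$ for $k\ge M$. Since (4) is preserved when probabilities increase, we can run the algorithm in the last $M$ iterations. The cost of all $2M$ iterations is at most $4pM$. ∎

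### 6.4. Proof of Theorem 2

A *journey* is a walk in $\mathcal G$ whose steps are assigned to iterations in nondecreasing order. At most $h$ steps are assigned to each iteration, and both ends of a step must be active in its iteration. A journey *makes $r$ crossings* if it starts in $A$ and then visits $B,A,B,\ldots$ in this order, for a total of $r$ further visits. The pieces between these visits are its crossings.

**Lemma 4** *Let $A$, $B$ and $n$ be as in (5). For all large enough $d$, there are quadratic costs for which a node can store an accurate vector only if some journey makes $n$ crossings.*

*Proof.* Write $x=(\xi_1,\ldots,\xi_d)$, and set $\xi_0=1$ and $\xi_{d+1}=0$. Let $E_i$ consist of the even integers in $[0,d]$ if $i\in A$, and of the odd ones if $i\in B$. For all other nodes, let $E_i=\emptyset$. Define
$$f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\sum_{s\in E_i}(\xi_s-\xi_{s+1})^2 .$$
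The pairs $\{s,s+1\}$, $s\in E_i$, are disjoint, so $\mu I\preceq\nabla^2f_i\preceq LI$.

Define $\omega>0$ by $2\cosh\omega-2=2/(\theta(\kappa-1))$. The optimality condition for (1) is $\xi_{s-1}+\xi_{s+1}=2\xi_s\cosh\omega$. Hence
$$\xi_s^\star=\frac{\sinh((d+1-s)\omega)}{\sinh((d+1)\omega)} .$$
This is at most $e^{-\omega s}$, and it tends to $e^{-\omega s}$ as $d\to\infty$. By dominated convergence,
$$\frac{\big(\sum_{s>n}(\xi_s^\star)^2\big)^{1/2}}{\|x^\star\|}\to e^{-\omega n}.$$
Since $\omega^2\le2/(\theta(\kappa-1))$, definition (5) gives $e^{-\omega n}\ge2\epsilon$. For large $d$, every accurate vector therefore has a nonzero entry with index above $n$.

Let the *depth* of a node be the largest index of a nonzero entry among its stored vectors, or $0$ if there is none. We claim that whenever a node has depth $s\ge1$, some journey through the exchanges so far ends at that node and makes $s-1$ crossings.

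Receiving a message preserves the claim, since we can extend the sender's journey by one step. Now consider a local operation at node $i$. The matrices $(\nabla^2f_i+\Lambda)^{\pm1}$ are block diagonal, and they couple only the pairs $\{s,s+1\}$ with $s\in E_i$. The vector $\nabla f_i(0)$ is supported on the first entry, and it vanishes unless $i\in A$. So the depth can rise only from $s$ to $s+1$, with $s\in E_i$.

If $s=0$, then $i\in A$, and the journey with no steps suffices. If $s\ge1$, then $i\in B$ for odd $s$ and $i\in A$ for even $s$. The existing journey, which ends at $i$, then makes its $s$-th crossing. This proves the claim, and the lemma follows. ∎

To prove Theorem 2, take the costs of Lemma 4. With probability at least $1/2$, there is then a journey with at least $nD$ steps. Let $Y$ be the sum of $e^{\text{number of steps}}$ over all journeys. A journey is specified by its starting node and a walk of at most $h$ steps in each iteration. By independence across iterations, $\mathbb E[Y]\le N\prod_kw_k$, where
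$$w_k=\begin{cases}1+e\Delta p_k^2,&h=1,\\ 1+e\Delta p_k^2+e^2(\Delta p_k^2+\Delta^2p_k^3),&h=2.\end{cases}$$
The two terms in parentheses count the two-step walks that do and do not return to their start.

Put $y=\Delta^{h/(h+1)}p_k$. In both cases, $w_k\le1+11y^2+8y^3\le e^{5y}$. Markov's inequality gives
$$\tfrac12\le N\exp\left(5\Delta^{h/(h+1)}P-nD\right),$$
which is the claimed bound. ∎

### 6.5. Proof of Theorem 3

*Algebraic connectivity.* Put $m=2\ell b$. Given $\phi\in\mathbb R^{\mathcal V}$, let $a_r$ be its mean on layer $r$, and let $\sigma_r$ be the sum of squared deviations from that mean. Subtract a constant so that $a_m=0$, and write $\mathcal E=\mathcal E(\phi)$. The edges between layers $r$ and $r+1$ contribute
$$b^4(a_r-a_{r+1})^2+b^2(\sigma_r+\sigma_{r+1})$$
to $\mathcal E$. Hence $a_r^2\le m\mathcal E/b^4$ and $\sum_r\sigma_r\le\mathcal E/b^2$. The sum of $\phi^2$ over the layers is thus at most $(4\ell^2+b^{-2})\mathcal E$.

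Let $v$ lie on a thread attached at $u$, and let $\mathcal E'$ be the contribution of that thread's $2\ell$ edges. Then $\phi_v^2\le2\phi_u^2+4\ell\mathcal E'$. The sum of $\phi^2$ over all threads is therefore at most
$$4\ell b\,\sigma_m+8\ell^2\mathcal E\le(4\ell/b+8\ell^2)\mathcal E.$$
Altogether $\|\phi\|^2\le16\ell^2\mathcal E$, so $\lambda\ge1/(16\ell^2)$.

For the reverse bound, let $\phi$ take the values $1,\ldots,2\ell$ outward along one thread, their negatives along another, and zero elsewhere. It has mean zero, $\mathcal E(\phi)=4\ell$, and $\|\phi\|^2\ge16\ell^3/3$. Hence $\lambda\le1/\ell^2$.

*The price of the threads.* Let $A$ consist of the first $\ell b$ layers, and let $B$ consist of the outer $\ell$ nodes of every thread. Both sets have $N/4$ nodes, so $n\ge\max\{4,\nu/16\}$. Take the costs of Lemma 4. With probability at least $1/2$, some journey makes $n$ crossings.

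Fix integers $k_0\ge0$ and $r\ge1$. We claim that if, with probability at least $1/2$, some journey completes $r$ crossings before iteration $k_0$, then
$$\sum_{k<k_0}p_k^2\ge\frac{r\ell}{16}. \tag{9}$$

Each crossing traverses the $\ell$ innermost edges of some thread in order. It does so outward if its number is odd, and inward otherwise. There are $b^3$ threads. The journey therefore contains, as a subsequence of its steps, one of at most $b^{3r}\le e^{r\ell/4}$ fixed sequences of $r\ell$ edges.

Fix such a sequence, extend it indefinitely by arbitrary edges, and place a pointer at its first edge. In each iteration, advance the pointer by two positions if both ends of the edge it points to are active. A journey makes at most two steps per iteration, and it can pass the pointed edge only in an iteration in which the pointer advances. By induction, no journey gets ahead of the pointer.

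Given the past, the pointer advances at iteration $k$ with probability $p_k^2$. So the probability of at least $r\ell/2$ advances before $k_0$ is at most
$$e^{-r\ell/2}\prod_{k<k_0}\left(1+(e-1)p_k^2\right)\le\exp\Big(2\sum_{k<k_0}p_k^2-\frac{r\ell}2\Big).$$
A union bound over the sequences gives $2\sum_{k<k_0}p_k^2\ge r\ell/4-\ln2$. Since $\ell\ge9$, this proves (9).

*Part (a).* Apply (9) to the whole schedule, with $r=n$. It gives $P\ge\sum_kp_k^2\ge n\ell/16$.

*Part (c).* Each crossing has at least $\ell b$ steps, so at least $n\ell b/2$ iterations are needed.

*Part (b).* Let $k_0$ be the number of iterations with $p_k\le b^{-1/2}$. These iterations come first, because the schedule is nondecreasing. If at least $n\ell b/4$ iterations follow them, then $P\ge n\ell\sqrt b/4$.

Otherwise, any journey makes fewer than $n\ell b/2$ steps from iteration $k_0$ on. Fewer than $n/2$ of its crossings lie entirely in that period, and at most one straddles $k_0$. A journey with $n$ crossings thus completes more than $n/2-1\ge n/4$ of them before $k_0$. By (9) with $r=\lceil n/4\rceil$,
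$$P\ge\sum_{k<k_0}p_k\ge\sqrt b\sum_{k<k_0}p_k^2\ge\frac{n\ell\sqrt b}{64}.$$

Substituting $n\ge\nu/16$, $\ell\ge\lambda^{-1/2}/4$ and $b=\sqrt{\Delta/2}$ proves all three parts. ∎

## 7. CONCLUSION

We bounded the number of activations needed under independent idling with a prescribed common probability. On every connected network with known topology, an oscillating schedule achieves $\tilde O(\nu(1+\lambda^{-1/2}))$ activations per node. On the networks of Section 5 and for the methods of Section 2, this is optimal up to polylogarithmic factors. To the same precision, requiring the schedule to increase costs a factor $\Delta^{1/4}$ there, and giving up idling costs a second factor $\Delta^{1/4}$.

We have not optimized the logarithmic factors, and we do not claim that Theorem 1 is tight on every network, in particular when $\lambda\gg1$. It remains open whether simple weight-averaging updates, without precomputed tables, can achieve the same savings.
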